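# Testing the optimality of a bang-bang control with one multiple switch is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider free-endpoint problems with $m$ bounded controls, integrator dynamics and bilinear cost. The extremal switches all its components once, at the same time, and its switching functions have nonzero one-sided slopes. If $m$ is part of the input and the integer data are written in binary, deciding local optimality of this extremal is PSPACE-hard. Under the promise that the quadratic growth constant is at least $1$ or at most $-1$, the decision is PSPACE-complete. This remains true when the switching points problem has quadratic growth for all $m!$ orders of switching.

Further, for $m\ge 8$ every improving control may need $2^{\lfloor m/2\rfloor-3}$ switches, whereas $2^m+1$ always suffice. The examples have noncommuting control vector fields. In the commuting case, optimality reduces to semidefiniteness of one matrix.

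**Keywords:** bang-bang control, multiple switches, second-order optimality conditions, switching points optimization, computational complexity.

## 1. Introduction

For regular bang-bang extremals with simple switches, the second-order optimality test is a small finite-dimensional problem. The strict bang-bang property and a positive definite second variation w.r.t. the switching points imply strong local optimality, see Agrachev, Stefani and Zezza (2002), Milyutin and Osmolovskii (1998), Osmolovskii and Maurer (2012). Felgenhauer (2005) admitted *multiple* switches, where several components jump together, for semilinear systems. She obtained Riccati conditions and a test by principal minors, and closed with the hypothesis that the criteria for simple switches carry over to multiple ones.

Several results point in this direction. Sarychev (1997) allows multiple switches if the adjoint annihilates the brackets of the switching fields. Poggiolini and Spadini (2011) handle a double switch without any commutativity by testing both orders of switching; see Poggiolini (2017) for structural stability. Coercivity conditions imposed on all admissible variations, as in Osmolovskii and Veliov (2020), allow any multiplicity but leave open how to verify them.

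We determine the cost of this verification. For a class of bilinear problems with one switch of multiplicity $m$, there are three cases.

1. If the control fields commute, optimality is decidable in polynomial time.
2. If the strict bang-bang inequalities hold at *all* vertices of the control cube, testing the $m!$ orders is exact, and the problem is coNP-complete.
3. If they hold only along the extremal, which is the usual assumption, the problem is PSPACE-hard. Its version with a gap between the two answers is PSPACE-complete.

The third statement is the main result (Theorem 6.1). Unless NP = PSPACE, it excludes all no-gap tests based on short certificates, and all those based on quadratic programs with polynomially many inserted switches. We also show, without complexity assumptions, that the number of switches needed to detect non-optimality is $2^{\Theta(m)}$ in the worst case (Theorem 5.1). Thus the hypothesis cannot be extended to general control-affine systems. It is not contradicted for semilinear systems, whose control fields commute.

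The closest complexity results known to us are NP-hardness results. They concern local optimality in quadratic programming (Murty and Kabadi, 1987), controllability (Sontag, 1988; Kawski, 1990) and symplectic capacities of polytopes (Leipold and Vallentin, 2024). Our proofs borrow four ideas: merging arcs of equal velocity (Haim-Kislev, 2019), doubling triangle waves layer by layer (Telgarsky, 2016), erasing intermediate results by recomputation (Bennett, 1973), and driving a circuit by an exponential clock inside an optimization problem (Fearnley and Savani, 2015). The new point is that such a computation can be made the *global* minimizer of a bilinear functional, and that this functional fits into the second variation at a single switching time.

Section 2 states the problem, and Section 3 settles the first two cases. Section 4 embeds an arbitrary bilinear problem into a multiple switch. The clock is built in Section 5, and Section 6 proves the main theorem.

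We use the following notation. On $R^m$, $|\cdot|$ is the $l_1$ norm, and $\|v\|_1=\int|v|\,dt$. Further, $\mathbf 1=(1,\dots,1)^T$, $\chi$ is the Heaviside function, and $t_\pm=\max\{\pm t,0\}$. A function *has $N$ sign changes* if there are $N+1$ consecutive intervals in which it is alternately positive and negative on sets of positive measure. For complexity classes and the space hierarchy theorem we refer to Arora and Barak (2009).

## 2. The problem. Regularity conditions

The data are an integer $m\times m$ matrix $A$ and an integer vector $b$, written in binary. Let $D$ be the largest modulus of their entries. Consider

$$
\text{(P)}\qquad \min\ J(u)=\int_{-1}^1\big(Ax(t)-tb-A^T\mathbf 1\big)^Tu(t)\,dt
$$

$$
\text{s.t.}\quad \dot x=u,\qquad x(-1)=\mathbf 1,\qquad |u_i(t)|\le1,\quad i=1,\dots,m. \tag{1}
$$

With $t$ and the running integral $z$ as additional states, (P) is a control-affine Mayer problem with free terminal state. The bracket of the $i$-th and $j$-th control fields is $(A_{ji}-A_{ij})\,\partial/\partial z$. For symmetric $A$, the term $(Ax)^Tu$ integrates to a terminal cost, and (P) is semilinear in the sense of Felgenhauer (2005).

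The switching function of an admissible control $u$ satisfies

$$
\sigma_u(t)=Ax(t)-tb-A^T\mathbf 1+A^T\!\int_t^1u\,ds,\qquad \dot\sigma_u=(A-A^T)u-b. \tag{2}
$$

The maximum principle requires $u_i=-\operatorname{sign}\sigma_{u,i}$ wherever $\sigma_{u,i}\neq0$. The control to be tested, its state and its switching function are

$$
u^0(t)=\operatorname{sign}(t)\,\mathbf 1,\qquad x^0(t)=|t|\,\mathbf 1,\qquad \sigma(t)=-tb+|t|(A-A^T)\mathbf 1 .
$$

ASSUMPTION 2.1 (strict bang-bang property) *For every $i$, $\ b_i>\big|\sum_j(A_{ij}-A_{ji})\big|$.*

This says that $u^0$ is an extremal and that each $\sigma_i$ vanishes only at $t=0$, with nonzero one-sided derivatives. **All data below are required to satisfy Assumption 2.1.**

For $v=u-u^0$ and $y=x-x^0$, integration by parts gives the exact expansion

$$
\Delta J(u):=J(u)-J(u^0)=\int_{-1}^1\sigma^Tv\,dt+\int_{-1}^1v^TAy\,dt. \tag{3}
$$

The *growth constant* is

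$$
\mu=\inf_{u\ne u^0}\frac{\Delta J(u)}{\|u-u^0\|_1^2}.
$$

So $\mu\ge1$ means that every admissible control satisfies

$$
\Delta J(u)\ge\|u-u^0\|_1^2. \tag{4}
$$

Extend $v$ by zero. The dilation $v\mapsto v(\cdot/\epsilon)$ preserves admissibility as long as the support stays in $[-1,1]$. It multiplies $\|v\|_1$ by $\epsilon$ and the right-hand side of (3) by $\epsilon^2$. Hence global, strong local and $L_1$-local optimality of $u^0$ are all equivalent to $\mu\geq0$. In this case we call $u^0$ *optimal*.

LEMMA 2.1 *For admissible $u$ and $\bar u$,*

$$
|J(\bar u)-J(u)|\le11\,m^2D\,\max_i\|\bar x_i-x_i\|_\infty .
$$

*If $1/h$ is an integer, then for every $u$ there is a bang-bang control $\bar u$, constant on the cells of the grid $hZ$, with $|J(\bar u)-J(u)|\le22\,m^2Dh$.*

*Proof.* With $\xi=\bar x-x$,

$$
J(\bar u)-J(u)=\int(A\xi)^T\bar u\,dt+\big(Ax(1)-b-A^T\mathbf 1\big)^T\xi(1)-\int(Au-b)^T\xi\,dt .
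$$

Since $|x_i|\le3$, the three terms are bounded by $2$, $5$ and $4$ times $m^2D\max_i\|\xi_i\|_\infty$. For the second claim, put $\bar u_i=1$ on a cell if $\xi_i\le0$ at its left end, and $\bar u_i=-1$ otherwise. Then $|\xi_i|\le2h$ throughout. ■

By the Arzelà–Ascoli theorem, (P) therefore has a minimizer, also after a linear terminal cost is added.

## 3. Optimality w.r.t. switching points. Two special cases

For $\tau\in[-1,1]^m$ put $u^\tau_i(t)=\operatorname{sign}(t-\tau_i)$ and $\phi(\tau)=\Delta J(u^\tau)$. For each fixed order of the $\tau_i$, the function $\phi$ is a polynomial, and it is homogeneous of degree two. So it consists of $m!$ quadratic forms. Consider the condition

$$
b_i>\sum_j|A_{ij}-A_{ji}|,\qquad i=1,\dots,m. \tag{5}
$$

It coincides with Assumption 2.1 if $m\le2$ or if $A$ is symmetric.

THEOREM 3.1 *Under (5), $u^0$ is optimal if and only if $\phi\ge0$. Moreover:*

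*(a) For symmetric $A$, this holds if and only if $\operatorname{diag}(b)+2A$ is positive semidefinite.*

*(b) For general data satisfying (5), deciding optimality is coNP-complete.*

We first describe a convenient way of specifying data. Put $w_j=(1+u_j)/2$, extended by $\chi$ outside $[-1,1]$, and define

$$
\eta_j=w_j-\chi,\qquad \tau_j=-\int\eta_j\,dt,\qquad I_{ij}=\iint_{s<t}w_i(s)\big(1-w_j(t)\big)\,ds\,dt\ \ge0 .
$$

Then $x_j(1)=1-2\tau_j$. For $u=u^\tau$, the numbers $\tau_j$ are the switching points, and $I_{ij}=\frac12(\tau_j-\tau_i)_+^2$.

LEMMA 3.1 *Let $\gamma$ and $Q=Q^T$ be integer matrices, and let all row and column sums of $\gamma$ be positive. Then $A=4Q-2\gamma^T$ and $b=2(\gamma+\gamma^T)\mathbf 1$ satisfy Assumption 2.1, and*

$$
\Delta J=8\Big(\sum_{i,j}\gamma_{ij}I_{ij}+\tau^TQ\tau\Big).
$$

*Proof.* Inserting $w_j=\chi+\eta_j$ gives

$$
I_{ij}=\int t_-\,\eta_i\,dt-\int t_+\,\eta_j\,dt-\iint_{s<t}\eta_i(s)\eta_j(t)\,ds\,dt. \tag{6}
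$$

For the stated data, $\sigma=4t_-\gamma\mathbf 1-4t_+\gamma^T\mathbf 1$, so Assumption 2.1 holds. The formula follows by comparing (6) with (3), where $v=2\eta$ and $y(1)=-2\tau$. ■

*Proof of Theorem 3.1.* By (2) and (5), every component of every $\sigma_u$ is strictly decreasing. Hence each minimizer of (P) has the form $u^\tau$, which proves the first claim. For symmetric $A$, (3) gives $\phi(\tau)=\sum b_i\tau_i^2+2\tau^TA\tau$, and (a) follows.

For (b), non-optimality is certified by a rational $\tau$ with $\phi(\tau)<0$. A quadratic function attains its minimum over a rational polytope at a point of polynomial length (Vavasis, 1990). So the problem is in coNP.

For hardness, take a graph with $n$ vertices, adjacency matrix $N$ and stability number $\alpha$, and an integer $2\le k\le n$. Put $M=(2k-1)(\mathrm{Id}+N)-2\,\mathbf 1\mathbf 1^T$. By Motzkin and Straus (1965), the minimum of $\zeta^TM\zeta$ over the unit simplex is $(2k-1)/\alpha-2$. This is negative if $\alpha\ge k$, and at least $1/n$ otherwise.

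With $m=2n$ and $\zeta_i=\tau_{n+i}-\tau_i$, apply Lemma 3.1 to

$$
\zeta^TM\zeta+12n^4\sum_{i=1}^nI_{n+i,i}+\sum_{j=1}^mI_{jj}.
$$

Then $b_i=24n^4+4$ and $\sum_j|A_{ij}-A_{ji}|=24n^4$, so (5) holds. Moreover,

$$
\phi/8=\zeta^TM\zeta+6n^4\sum_i(\zeta_i)_-^2 .
$$

If $\alpha\ge k$, this takes negative values. If $\alpha<k$, then $|M_{ij}|\le 2n$ gives

$$
\zeta^TM\zeta\ge|\zeta_+|^2/n-4n|\zeta_+||\zeta_-|-2n|\zeta_-|^2\ge-6n^3|\zeta_-|^2,
$$

and so $\phi\ge0$. ■

## 4. Bilinear problems inside a multiple switch

Let $\omega_1,\dots,\omega_k:[0,T]\to[0,1]$ be measurable controls, and put $\omega_0\equiv1$. A *bilinear functional* is an expression with rational coefficients of the form

$$
F(\omega)=\sum_{i,j=0}^kf_{ij}\langle\omega_i,\omega_j\rangle,\qquad \langle\omega_i,\omega_j\rangle=\iint_{0<s<t<T}\omega_i(s)\omega_j(t)\,ds\,dt. \tag{7}
$$

A *signal* is a rational affine function of $t$ and of the integrals $\int_0^t\omega_j\,ds$. For a signal $S$, both $S(T)$ and $\int_0^TS\omega_j\,dt$ are bilinear functionals. This follows from

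$$
T^2=2\langle\omega_0,\omega_0\rangle,\qquad T\int_0^T\omega_j\,dt=\langle\omega_0,\omega_j\rangle+\langle\omega_j,\omega_0\rangle .
$$

The horizon $T$ will be an integer, and a change of time scale reduces it to $1$.

The next theorem turns the global minimization of $F$ into a local question for (P). Two extra components open and close a short interval, on which the other components play the role of $\omega$.

THEOREM 4.1 *Let $F$ be a bilinear functional of $k$ controls on $[0,1]$. Put $m=k+2$ and number the components by $0,\dots,l$, where $l=k+1$. In polynomial time one can compute data $(A,b)$ and an integer $\kappa\ge16m^2$ with the following properties.*

*(a) For every $\omega$ and $\lambda\in(0,1]$ there is an admissible $u$ with*

$$
\Delta J(u)=\kappa\lambda^2F(\omega),\qquad 0<\|u-u^0\|_1\le2m\lambda,\qquad x_0(1)-x_l(1)=2\lambda .
$$

*(b) For every admissible $u$ there are $\delta,\lambda\ge0$ and an interval $[a,a+\lambda]\subset[-1,1]$ such that, with $\omega_j(s)=(1+u_j(a+\lambda s))/2$ for $1\le j\le k$,*

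$$
\Delta J(u)\ge\kappa\Big(\lambda^2\big(F(\omega)-\tfrac12\big)+\tfrac92\delta^2\Big),\qquad \|u-u^0\|_1\le2m(\lambda+3\delta), \tag{8}
$$

*and $x_0(1)-x_l(1)\le2\lambda$. For $\lambda=0$ the term containing $F$ is read as zero.*

*In particular, $\mu\le-1$ if $F$ takes a value $\le-1$. A control $u$ satisfies (4) whenever $\lambda=0$ or $F(\omega)\ge1$ in (b).*

*Proof.* Choose integers $\Gamma\ge\max\{1,2\sum|f_{ij}|\}$ and $\Lambda\ge2^8\Gamma^2$. Define

$$
\hat F=\sum_{i,j=0}^kf_{ij}(I_{il}-I_{ij}),\qquad P=\tau_0^2+\sum_{j=0}^l(I_{j0}+I_{lj}),\qquad \Omega=\hat F+\Lambda P .
$$

The coefficients of the $I_{ij}$ in $\Omega$ have row and column sums at least $\Lambda-\Gamma>0$. Let $\kappa/8\ge2m^2$ be a common denominator of the $f_{ij}$. Lemma 3.1 provides data with $\Delta J=\kappa\Omega$.

Call $\hat w$ *framed* by $[a,a+\lambda]$ if all its components are $0$ before $a$ and $1$ after $a+\lambda$, while $\hat w_0=1$ and $\hat w_l=0$ in between. For such a control, only $a<s<t<a+\lambda$ contributes to $I_{ij}$. With $\omega_j(s)=\hat w_j(a+\lambda s)$ this gives

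$$
\hat F(\hat w)=\lambda^2F(\omega),\qquad P(\hat w)=a^2. \tag{9}
$$

Taking $a=0$ proves (a).

For (b), we compare $w$ with a framed control. Put $\delta=\sqrt{2P(w)}$ and

$$
Y_j(t)=\int_{-\infty}^tw_j\,ds,\qquad Z_j(t)=\int_t^\infty(1-w_j)\,ds .
$$

Then $Y_j(t)-Z_j(t)=t-\tau_j$, so that $Z_0\ge(\tau_0-t)_+$ and $Y_l\ge(t-\tau_l)_+$. Since $0\le w_j\le1$,

$$
\begin{aligned}
I_{j0}&=\int w_jZ_0\,dt\ \ge\int(\tau_0-t)_+\,w_j\,dt\ \ge\tfrac12Y_j(\tau_0)^2,\\
I_{lj}&=\int(1-w_j)Y_l\,dt\ \ge\int(t-\tau_l)_+(1-w_j)\,dt\ \ge\tfrac12Z_j(\tau_l)^2 .
\end{aligned} \tag{10}
$$

Hence $|\tau_0|$ and all $Y_j(\tau_0)$, $Z_j(\tau_l)$ are at most $\delta$. The same holds for $Z_0(\tau_0)=Y_0(\tau_0)$ and $Y_l(\tau_l)=Z_l(\tau_l)$.

Set $a=\tau_0$ and $\lambda=(\tau_l-\tau_0)_+$. Then $x_0(1)-x_l(1)=2(\tau_l-\tau_0)\le2\lambda$. Let $\hat w$ be the control framed by $[a,a+\lambda]$ whose components $1,\dots,k$ agree with those of $w$ on this interval. For every $j$, the preceding bounds yield

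$$
\|w_j-\hat w_j\|_1\le2\delta,\qquad \|\hat w_j-\chi\|_1\le\lambda+\delta,\qquad \|w_j-\chi\|_1\le\lambda+3\delta. \tag{11}
$$

This proves the second inequality in (8).

We have $|t|\le\operatorname{dist}(t,[a,a+\lambda])+\lambda+\delta$. By (10) and (11),

$$
\int|t|\,|w_j-\hat w_j|\,dt\le I_{j0}+I_{lj}+2\delta(\lambda+\delta)\le3\delta(\lambda+\delta).
$$

When $w$ is replaced by $\hat w$, the double integral in (6) changes by at most $2\delta(\lambda+3\delta)+2\delta(\lambda+\delta)$. Altogether,

$$
|I_{ij}(w)-I_{ij}(\hat w)|\le14\,\delta(\lambda+\delta).
$$

Using (9) and $14\Gamma\delta\lambda\le\frac12\lambda^2+98\Gamma^2\delta^2$, we obtain

$$
\Omega(w)\ge\lambda^2F(\omega)-14\Gamma\delta(\lambda+\delta)+\tfrac12\Lambda\delta^2\ge\lambda^2\big(F(\omega)-\tfrac12\big)+\tfrac92\delta^2 .
$$

This is the first inequality in (8). The final assertions follow from $\frac12\lambda^2+\frac92\delta^2\ge\frac14(\lambda+3\delta)^2$ and $\kappa\ge16m^2$. ■

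REMARK 4.1 *The test over all orders already fails at a triple switch. Take $k=1$ and $F=1+16\int_0^1(t-\frac12)\omega_1\,dt$. Then $F\ge1$ for nondecreasing $\omega_1$, so $\phi(\tau)\ge4|\tau|^2$. But $F=-1$ for the indicator of $[0,\frac12]$, so $\mu\le-1$.*

## 5. Improving controls. The number of switches

THEOREM 5.1 *(a) If $u^0$ is not optimal, then every $L_1$-neighborhood of $u^0$ contains a bang-bang control with smaller cost and at most $2^m+1$ switching times.*

*Now let $m\ge8$ and $N=2^{\lfloor m/2\rfloor-3}$.*

*(b) There are data with $\mu\le-1$ such that (4) holds for every admissible control none of whose components has $N$ sign changes.*

*(c) There are data with $\mu\ge1$ and a vector $\beta$ such that, for each $\epsilon\in(0,1]$, every minimizer of $J(u)+\epsilon\,\beta^Tx(1)$ has a component with $N$ sign changes.*

Part (c) shows that even an optimal multiple switch with quadratic growth can split into exponentially many switches under arbitrarily small perturbations.

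For the proof we construct a bilinear functional, the *clock*, whose unique minimizer oscillates exponentially often. We will use an elementary estimate of the kind found in Felgenhauer (2005), Lemma 4.3. If $0\le g\le M$, $\psi\geq0$ and $\operatorname{meas}\{\psi<\epsilon\}\le C\epsilon$ for all $\epsilon>0$, then

$$
\int\psi g\,dt\ \ge\ \max_{\epsilon\ge 0}\ \epsilon\big(\|g\|_1-CM\epsilon\big)=\frac{\|g\|_1^2}{4CM}. \tag{12}
$$

Let $s$ be the $4$-periodic triangle wave with $s(t)=t$ on $[-1,1]$ and $s(t)=2-t$ on $[1,3]$. Fix $T=2^r$ with $r\ge1$, and consider *levels* $j_0\le j\le r$, where $j_0\ge-2$. Put $s_j^*(t)=s(2^{-j}t)$. Let $\Theta_j$ be the set of its extremum points, that is, the odd multiples of $2^j$. Then

$$
\dot s_j^*=2^{-j}\operatorname{sign}\big(\tfrac12-|s_{j+1}^*|\big),\qquad \big|\,|s_{j+1}^*(t)|-\tfrac12\big|=2^{-j-1}\operatorname{dist}(t,\Theta_j). \tag{13}
$$

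For $t\in[0,T]$, the values of $|s_j^*|$ are uniformly distributed in $[0,1]$.

A *relay* $\pi$ on level $j$ with rational threshold $\theta\in[\frac12,1)$ is a pair $(p,q)$ of controls with values in $[0,1]$. Their nominal values $p^*$ and $q^*$ are the indicators of $\{s_j^*>\theta\}$ and $\{s_j^*<-\theta\}$. Each level carries a *main* relay $(p_j,q_j)$ with $\theta=\frac12$, and at most one further relay. Let $\omega$ collect all these controls, and let $\omega^*$ be its nominal value. Define the signals

$$
s_r(t)=t/T,\qquad s_j(t)=2^{-j}\int_0^t(1-2p_{j+1}-2q_{j+1})\,dt'\quad(j<r).
$$

By (13), $s_j=s_j^*$ when $\omega=\omega^*$.

For a relay on level $j$, the integral of $q^*-p^*$ between neighboring points of $\Theta_j$ is zero. Hence $q^*-p^*$ has a primitive $H_\pi$ on $R$ that vanishes on $\Theta_j$, and

$$
|H_\pi(t)|\le\operatorname{dist}(t,\Theta_j). \tag{14}
$$

This property ensures that a relay does not displace the switches of the relay driving it. If $j=r$, then $H_\pi(T)=0$. If $j<r$, then $H_\pi(T)=\pm2^j(1-\theta)$ and $s_j^*(T)=0$. With $\varrho=2^{17}T^2$, set

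$$
\begin{aligned}
K_\pi&=\int_0^T\big[(\theta-s_j)p+(\theta+s_j)q\big]dt-H_\pi(T)s_j(T)+\tfrac12T(1-\theta)^2,\\
K&=2^8T^2\sum_\pi\varrho^{\,j(\pi)+2}K_\pi ,
\end{aligned} \tag{15}
$$

where $j(\pi)$ is the level of $\pi$.

LEMMA 5.1 *The bilinear functional $K$ satisfies $K(\omega^*)=0$ and $K(\omega)\ge\|\omega-\omega^*\|_1^2$ for all $\omega$.*

*Proof.* At $\omega^*$, the integral in $K_\pi$ equals $-\int(|s_j^*|-\theta)_+dt=-\frac12T(1-\theta)^2$. So $K_\pi(\omega^*)=0$.

Write $\tilde p=p-p^*$, $\tilde q=q-q^*$ and $\tilde s_j=s_j-s_j^*$. Put

$$
e_\pi=\|\tilde p\|_1+\|\tilde q\|_1,\qquad E_\pi=\int_0^T\big|\,|s_j^*|-\theta\big|\,\big(|\tilde p|+|\tilde q|\big)\,dt .
$$

By (12) with $C=2T$ and $M=2$, we have $e_\pi^2\le16\,TE_\pi$. Expanding (15) and integrating $\tilde s_j(q^*-p^*)$ by parts gives

$$
K_\pi=\int\big[(\theta-s_j^*)\tilde p+(\theta+s_j^*)\tilde q\big]dt+\int\tilde s_j(\tilde q-\tilde p)\,dt-\int H_\pi\,\dot{\tilde s}_j\,dt .
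$$

Both products in the first integral are nonnegative, and this integral is at least $E_\pi$. For $j=r$ the other two vanish.

For $j<r$, let $\pi'$ be the main relay on level $j+1$. Then $|\tilde s_j|\le2^{1-j}e_{\pi'}\le8e_{\pi'}$. The modulus of the second integral is therefore at most

$$
8e_\pi e_{\pi'}\le128\,T\sqrt{E_\pi E_{\pi'}}\le\tfrac12E_\pi+2^{13}T^2E_{\pi'} .
$$

By (13) and (14), the modulus of the third is at most $2^{1-j}2^{j+1}E_{\pi'}=4E_{\pi'}$. Thus

$$
K_\pi\ge\tfrac12E_\pi-2^{14}T^2E_{\pi'} .
$$

Multiply by $\varrho^{\,j(\pi)+2}$ and add. Each main relay occurs as $\pi'$ at most twice, so every $E_\pi$ keeps a coefficient of at least $\frac12$. There are at most $2(r+3)\le8T$ relays. Hence

$$
K\ge2^7T^2\sum_\pi E_\pi\ge8T\sum_\pi e_\pi^2\ge\Big(\sum_\pi e_\pi\Big)^2. \qquad ■
$$

*Proof of Theorem 5.1.* (a) We use the merging argument of Haim-Kislev (2019), Lemma 3.5. By Lemma 2.1, some bang-bang control with finitely many arcs has $\Delta J<0$. Choose one with the fewest arcs, and denote their values by $e_i$ and their lengths by $\lambda_i$. Up to terms linear in the lengths, $J$ equals

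$$
\sum_{i<j}\lambda_i\lambda_j(Ae_i-b)^Te_j+\tfrac12\sum_i\lambda_i^2(Ae_i-b)^Te_i .
$$

If $e_i=e_j$ for some $i<j$, this is affine in $\xi$ along $(\lambda_i+\xi,\lambda_j-\xi)$. One of the two arcs could then be removed without increasing $J$. So there are at most $2^m$ arcs. A dilation moves the control into any given neighborhood of $u^0$ and adds at most two switching times.

(b) Take $r=\lfloor m/2\rfloor-1$, $j_0=1$, and main relays only. If $m$ is odd, add one control that does not occur in $K$. This gives $m-2$ controls.

The nominal control $p_1^*$ is the indicator of $(1,3)+8Z$. It alternates between $0$ and $1$ on $T/4+1=N+1$ intervals of length at least $1$. Suppose that $p_1-\frac12$ does not have $N$ sign changes. Then $|p_1-p_1^*|\ge\frac12$ a.e. on one of these intervals, and Lemma 5.1 gives $K\ge\frac14$. Now apply Theorem 4.1 to $F=8K-1$.

(c) Apply Theorem 4.1 to $F=8K+1\ge1$, so that $\mu\ge1$. Let $\beta^Tx=x_l-x_0$. The control from part (a) of that theorem, with $\omega=\omega^*$ and $\lambda=\epsilon/\kappa$, has

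$$
\Delta J+\epsilon\,\beta^Tx(1)=-\epsilon^2/\kappa .
$$

If no component of $u$ has $N$ sign changes, then $\lambda=0$ or $F(\omega)\ge3$ in (8). The same quantity is then at least $\frac52\kappa\lambda^2-2\epsilon\lambda\ge-\frac25\epsilon^2/\kappa$. So $u$ is not a minimizer. ■

## 6. The optimality test. PSPACE-completeness

THEOREM 6.1 *Let the input be data $(A,b)$ satisfying Assumption 2.1, with the promise that $\mu\ge1$ or $\mu\le-1$. Deciding which case holds is PSPACE-complete under logarithmic-space reductions. This remains true for inputs with*

$$
\phi(\tau)\ge4|\tau|^2\qquad\text{for all }\tau\in[-1,1]^m. \tag{16}
$$

*In particular, deciding optimality, strict optimality or quadratic growth of $u^0$ is PSPACE-hard.*

We reduce from the truth problem for quantified Boolean formulas

$$
\mathsf Q_nz_n\cdots\mathsf Q_1z_1\ \psi(z_1,\dots,z_n). \tag{17}
$$

For $\psi$ in 3-CNF, this problem is PSPACE-complete under logarithmic-space reductions (Stockmeyer and Meyer, 1973). We may assume instead that $\psi$ is given by a decision tree. Indeed, repeat clauses until their number is a power of two, and add innermost universal variables that select a clause. The tree reads these variables and then the three variables of the selected clause.

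Let $\circ_i$ be $\vee$ if $\mathsf Q_i=\exists$, and $\wedge$ otherwise. Put $\psi_0=\psi$ and

$$
\psi_i(z_{i+1},\dots,z_n)=\psi_{i-1}(0,z_{i+1},\dots,z_n)\circ_i\psi_{i-1}(1,z_{i+1},\dots,z_n).
$$

Then $\psi_n\in\{0,1\}$ is the truth value of (17). We construct a bilinear functional whose minimum reveals $\psi_n$.

**Timing signals.** Use the clock with $r=3n$ and $j_0=-2$. On each level $0\le j<r$, add a relay $(p_j',q_j')$ with threshold $1-2^{-j-2}$. Divide $[0,T]$ into *slots* $[\nu,\nu+1]$, $0\le\nu<8^n$. The *window* of slot $\nu$ is $[\nu+\frac38,\nu+\frac58]$, and $\mathcal W$ is the union of the windows. Define

$$
c(t)=1-4\int_0^t(p_{-2}-q_{-2})\,ds,\qquad d_j(t)=2\int_0^t\Big(p_j'+q_j'-\sum_{j<i<r}(p_i'+q_i')\Big)ds .
$$

As before, a star denotes nominal values. The controls $p_{-2}^*$ and $q_{-2}^*$ are the indicators of $(\frac18,\frac38)+Z$ and $(\frac58,\frac78)+Z$. Therefore

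$$
c^*=0\ \text{ on }\mathcal W,\qquad c^*(t)\ge\operatorname{dist}(t,\mathcal W). \tag{18}
$$

The nominal value of $p_j'+q_j'$ is the indicator of $\{\operatorname{dist}(t,\Theta_j)<\frac14\}$. So on the window of slot $\nu$,

$$
d_j^*=\lfloor\nu/2^j\rfloor-2\lfloor\nu/2^{j+1}\rfloor,
$$

which is the $j$-th binary digit of $\nu$.

Write $\nu=\sum_{i=1}^n\nu_i8^{i-1}$ in octal digits, and associate with the slot the assignment $z_i=\nu_i\bmod2$. Call the slot *$i$-active* if

$$
\nu_1=\dots=\nu_{i-1}=2,\qquad \nu_i\in\{0,1,4,5\}.
$$

The digits $0,1$ will be used for writing, $2$ for reading, and $4,5$ for erasing.

**Gates and registers.** A *gate* $g$ has a control $a_g$ with values in $[0,1]$ and a list of requirements $S=0$ or $S=1$ on signals $S$. Its *mismatch* $h_g$ is the signal obtained by adding $S$ for each requirement $S=0$ and $1-S$ for each requirement $S=1$. Requirements on $\nu_i$ or $z_i$ mean the corresponding requirements on the $d_j$.

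The gates are arranged in stages. A gate of stage $i\le n$ also has a type $e\in\{0,1,4,5\}$ and an output $o_g\in\{0,1\}$. Each such stage has two *registers*

$$
R_{i,z}(t)=4\int_0^t\Big(\sum_{g\text{ of type }z}o_ga_g-\sum_{g\text{ of type }z+4}o_ga_g\Big)ds,\qquad z=0,1,
$$

where the sums run over the gates of stage $i$. The stages are as follows.

* Stage $1$ has a gate for each type $e$ and each leaf of the tree. It requires $\nu_1=e$ and the variable values leading to that leaf. Its output is the value of $\psi$ at the leaf.
* Stage $i$, for $2\le i\le n$, has a gate for each type $e$ and each $(\rho_0,\rho_1)\in\{0,1\}^2$. It requires $\nu_1=\dots=\nu_{i-1}=2$, $\nu_i=e$, and $R_{i-1,z}=\rho_z$ for $z=0,1$. Its output is $\rho_0\circ_{i-1}\rho_1$.
* Stage $n+1$ has a gate for each $(\rho_0,\rho_1)$ with $\rho_0\circ_n\rho_1=1$. It requires $\nu_1=\dots=\nu_n=2$ and $R_{n,z}=\rho_z$ for $z=0,1$.

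With $\omega=\omega^*$, define the nominal gate controls stage by stage. Put $a_g^*(t)=1$ if $t\in\mathcal W$ and $h_g^*(t)=0$, and $a_g^*(t)=0$ otherwise. In the first case we say that $g$ *fires*.

LEMMA 6.1 *On each window, every $h_g^*$ is either identically zero or at least $1$. For $i\le n$, exactly one gate of stage $i$ fires in each $i$-active slot, and none in other slots. At stage $n+1$, exactly one gate fires, in exactly one slot, if $\psi_n=1$. None fires if $\psi_n=0$.*

*Proof.* We use induction on the stage $i$, and prove two further statements for $i\le n$:

(i) The gate firing in an $i$-active slot has output $\psi_{i-1}(z_i,\dots,z_n)$.

(ii) $0\le R_{i,z}^*\le1$, and $R_{i,z}^*=\psi_{i-1}(z,z_{i+1},\dots,z_n)$ throughout every slot with $\nu_i=2$.

At stage $1$, the claims about the gates and (i) hold because the leaves partition the assignments.

Suppose they hold at stage $i$. Consider a block of $8^i$ slots with fixed $\nu_{i+1},\dots,\nu_n$. It contains four $i$-active slots, with $\nu_i=0,1,4,5$ in this order. Since windows have length $\frac14$, the active slot with $\nu_i=z$ adds $\psi_{i-1}(z,z_{i+1},\dots,z_n)$ to $R_{i,z}^*$. The one with $\nu_i=z+4$ subtracts the same number. So the registers vanish at both ends of each block, and (ii) follows.

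Now consider a gate of stage $i+1$. By (ii), all summands of $h_g^*$ are nonnegative on $\mathcal W$. If a digit requirement fails, then $h_g^*\ge1$. Otherwise $\nu_i=2$, and both registers of stage $i$ are constant and Boolean in the slot. Exactly one pair $(\rho_0,\rho_1)$ matches them, and the other pairs give $h_g^*\ge1$. For the matching pair, $\rho_0\circ_i\rho_1=\psi_i(z_{i+1},\dots,z_n)$. This proves the claims for stage $i+1$. ■

**The functional.** With the weights $W_i=32\,(32T)^{n+1-i}$, put

$$
L(\omega,a)=2+\tfrac12\sum_{i=1}^n8^{n-i}W_i+\sum_{i=1}^{n+1}W_i\sum_{g\text{ of stage }i}\int_0^T\big(h_g-\tfrac12\big)a_g\,dt. \tag{19}
$$

LEMMA 6.2 *If $a$ vanishes outside $\mathcal W$, then $L(\omega^*,a)\ge L(\omega^*,a^*)=2-4\psi_n$.*

*Proof.* A gate of stage $i$ contributes $-W_i/8$ for each slot in which it fires. There are $4\cdot8^{n-i}$ slots that are $i$-active, and $W_{n+1}=32$. Lemma 6.1 now gives the stated value.

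Let $\epsilon_i$ be the sum of $\|a_g-a_g^*\|_1$ over stage $i$, and let $\epsilon_0=0$. Write

$$
\big(h_g-\tfrac12\big)a_g-\big(h_g^*-\tfrac12\big)a_g^*=\big(h_g^*-\tfrac12\big)(a_g-a_g^*)+(h_g-h_g^*)a_g .
$$

By Lemma 6.1, the first term on the right is at least $\frac12|a_g-a_g^*|$. At stage $i$, only the registers of stage $i-1$ can change $h_g$, so $|h_g-h_g^*|\le4\epsilon_{i-1}$. Each stage $i\ge2$ has at most $16$ gates, and $\int a_g\,dt\le T/4$. Consequently,

$$
L(\omega^*,a)-L(\omega^*,a^*)\ge\sum_{i=1}^{n+1}W_i\big(\tfrac12\epsilon_i-16\,T\epsilon_{i-1}\big)\ge0. \qquad ■
$$

It remains to enforce the two restrictions in this lemma by penalties. Let $G$ be the number of gates, and let $C$ be a Lipschitz constant of $L$ in the $L_1$ norm. By (7), any $C\ge 2T\sum|f_{ij}|$ will do, where the $f_{ij}$ are the coefficients of $L$. Choose integers

$$
M_1\ge4GTC^2,\qquad M_2\ge(C+4GTM_1)^2+2^{10},
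$$

and define the bilinear functional

$$
F(\omega,a)=L(\omega,a)+M_1\sum_g\int_0^Tc\,a_g\,dt+M_2K(\omega). \tag{20}
$$

LEMMA 6.3 *We have $F(\omega^*,a^*)=2-4\psi_n$, and for all $(\omega,a)$,*

$$
F(\omega,a)\ge1-4\psi_n+2^{10}\|\omega-\omega^*\|_1^2. \tag{21}
$$

*Proof.* Both penalty terms vanish at $(\omega^*,a^*)$, which gives the first claim.

Let $\bar a$ equal $a$ on $\mathcal W$ and zero elsewhere. Put $\xi=\|\omega-\omega^*\|_1$ and $\zeta=\|a-\bar a\|_1$. By Lemma 6.2,

$$
L(\omega,a)\ge L(\omega^*,\bar a)-C(\xi+\zeta)\ge2-4\psi_n-C(\xi+\zeta).
$$

Further, $|c-c^*|\le4\xi$. Using (18), and (12) on the complement of $\mathcal W$, we get

$$
\sum_g\int_0^T c\,a_g\,dt\ge\frac{\zeta^2}{8GT}-4GT\xi .
$$

Together with Lemma 5.1, these estimates give

$$
F\ge2-4\psi_n+\big(\tfrac12C^2\zeta^2-C\zeta\big)+\big(M_2\xi^2-(C+4GTM_1)\xi\big).
$$

The first bracket is at least $-\frac12$. The second is at least $2^{10}\xi^2-\frac14$. ■

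*Proof of Theorem 6.1.* *Hardness.* Apply Theorem 4.1 to $F$ from (20). If (17) is false, then $F\ge1$ by (21), and $\mu\ge1$. If it is true, then $F(\omega^*,a^*)=-2$, and $\mu\le-1$.

To verify (16), note that $p_{-2}^*$ alternates between $0$ and $1$ on $2T+1$ intervals of length at least $\frac18$. If $p_{-2}-\frac12$ does not have $2T$ sign changes, then $\|\omega-\omega^*\|_1\ge\frac1{16}$. In that case (21) gives $F\ge1$, whatever the value of $\psi_n$. So (4) holds for every control none of whose components has $2\cdot8^n$ sign changes. For $u=u^\tau$ this is (16).

The number of controls is polynomial in the length of (17). The constants $T$, $\varrho$ and $W_i$ are powers of two with polynomially bounded exponents. The constants $C$, $M_1$, $M_2$, $\Gamma$, $\Lambda$, $\kappa$ can be chosen, in this order, as powers of two whose exponents are fixed polynomials in the input length. Each entry of $A$ and $b$ is then a sum of polynomially many signed powers of two, which can be read off from the formulas above. Listing and adding them takes logarithmic space.

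*Membership.* Suppose that $\mu\le-1$. Choose an admissible variation $v$ with $\epsilon=\|v\|_1>0$ and $\Delta J\le-\epsilon^2/2$. The data are integers, so $\sigma^Tv\ge|t||v|$. By (3),

$$
\int|t||v|\,dt\le D\epsilon^2 .
$$

Put $\rho=8D^2$ and replace $v$ by zero for $|t|>\rho\epsilon$. The removed part has norm at most $D\epsilon/\rho$. The first integral in (3) does not increase, and the second changes by at most $2D^2\epsilon^2/\rho=\epsilon^2/4$. After dilation by the factor $1/(\rho\epsilon)$, we obtain an admissible control with

$$
\Delta J\le-\frac1{4\rho^2}=-2^{-8}D^{-4}.
$$

By Lemma 2.1, some bang-bang control on the grid with $h=2^{-13}m^{-2}D^{-5}$ has $\Delta J<0$. If $\mu\ge1$, no such control exists.

A nondeterministic machine can guess this control cell by cell. It stores only $t$, $x(t)$ and the accumulated cost, which are rational numbers of polynomial length. Since NPSPACE = PSPACE (Savitch, 1970), the proof is complete. ■

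Call a property of the data a *no-gap test* if it holds whenever $\mu\ge1$ and fails whenever $\mu\le-1$. Every sufficient optimality condition that is implied by quadratic growth is a no-gap test.

COROLLARY 6.1 *(a) If some no-gap test is decidable in polynomial time, then P = PSPACE.*

*(b) If some no-gap test belongs to NP or to coNP, then NP = PSPACE.*

*(c) No such test is decidable in polylogarithmic space.*

*Proof.* By Theorem 6.1, every no-gap test is PSPACE-hard, and PSPACE is closed under complement. This gives (a) and (b). Part (c) follows from the space hierarchy theorem. ■

The NP case of (b) covers Riccati solutions and Hamilton–Jacobi test functions, provided they have descriptions of polynomial length that can be checked in polynomial time. The coNP case covers tests that require the quadratic program in the arc lengths to have nonnegative minimum for *every* switching pattern of polynomial length.

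Part (c) is unconditional. Integer determinants are computable in polylogarithmic space (Berkowitz, 1984). So no matrix computed from $(A,b)$ in such space can give a no-gap test through the positivity of its leading principal minors.

REMARK 6.1 *Both the multiplicity and the size of the coefficients have to grow. For fixed $m$, the proof of Theorem 5.1(a) reduces optimality to finitely many quadratic programs of fixed dimension. If $D$ is polynomially bounded in $m$, the grid used above has polynomial size, and non-optimality under the promise of Theorem 6.1 has short certificates.*

*Conclusion:* Within the class (P), the switching points test is exact for commuting fields, for double switches, and more generally under (5). Under the strict bang-bang property alone, a single multiple switch can encode any polynomial-space computation. Two questions remain open: whether the problem without the promise also belongs to PSPACE, and which base between $\sqrt2$ and $2$ governs the number of switches in Theorem 5.1.

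## References

- AGRACHEV, A., STEFANI, G. and ZEZZA, P.L. (2002) Strong optimality for a bang-bang trajectory. *SIAM J. Control Optim.* **41**, 991–1014.
- ARORA, S. and BARAK, B. (2009) *Computational Complexity: A Modern Approach*. Cambridge University Press.
- BENNETT, C.H. (1973) Logical reversibility of computation. *IBM J. Res. Develop.* **17**, 525–532.
- BERKOWITZ, S.J. (1984) On computing the determinant in small parallel time using a small number of processors. *Inform. Process. Lett.* **18**, 147–150.
- FEARNLEY, J. and SAVANI, R. (2015) The complexity of the simplex method. In: *Proc. 47th ACM Symposium on Theory of Computing*, 201–208.
- FELGENHAUER, U. (2005) Optimality properties of controls with bang-bang components in problems with semilinear state equation. *Control and Cybernetics* **34** (3).
- HAIM-KISLEV, P. (2019) On the symplectic size of convex polytopes. *Geom. Funct. Anal.* **29**, 440–463. arXiv:1712.03494.
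- KAWSKI, M. (1990) The complexity of deciding controllability. *Systems Control Lett.* **15**, 9–14.
- LEIPOLD, K. and VALLENTIN, F. (2024) Computing the EHZ capacity is NP-hard. *Proc. Amer. Math. Soc. Ser. B* **11**, 603–611.
- MILYUTIN, A.A. and OSMOLOVSKII, N.P. (1998) *Calculus of Variations and Optimal Control*. Amer. Math. Soc., Providence.
- MOTZKIN, T.S. and STRAUS, E.G. (1965) Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* **17**, 533–540.
- MURTY, K.G. and KABADI, S.N. (1987) Some NP-complete problems in quadratic and nonlinear programming. *Math. Programming* **39**, 117–129.
- OSMOLOVSKII, N.P. and MAURER, H. (2012) *Applications to Regular and Bang-Bang Control*. SIAM, Philadelphia.
- OSMOLOVSKII, N.P. and VELIOV, V.M. (2020) Metric sub-regularity in optimal control of affine problems with free end state. *ESAIM Control Optim. Calc. Var.* **26**, article 47.
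- POGGIOLINI, L. (2017) Structural stability of bang-bang trajectories with a double switching time in the minimum time problem. *SIAM J. Control Optim.* **55**, 3779–3798.
- POGGIOLINI, L. and SPADINI, M. (2011) Strong local optimality for a bang-bang trajectory in a Mayer problem. *SIAM J. Control Optim.* **49**, 140–161. See also arXiv:1010.1149.
- SARYCHEV, A.V. (1997) First- and second-order sufficient optimality conditions for bang-bang controls. *SIAM J. Control Optim.* **35**, 315–340.
- SAVITCH, W.J. (1970) Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.* **4**, 177–192.
- SONTAG, E.D. (1988) Controllability is harder to decide than accessibility. *SIAM J. Control Optim.* **26**, 1106–1118.
- STOCKMEYER, L.J. and MEYER, A.R. (1973) Word problems requiring exponential time. In: *Proc. 5th ACM Symposium on Theory of Computing*, 1–9.
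- TELGARSKY, M. (2016) Benefits of depth in neural networks. In: *Proc. 29th Conference on Learning Theory*, PMLR **49**, 1517–1539.
- VAVASIS, S.A. (1990) Quadratic programming is in NP. *Inform. Process. Lett.* **36**, 73–77.
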